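# Exact Plateau Times for In-Context Associative Recall, and Their Collapse When the Query Is Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context associative recall pass through a sequence of loss plateaus. Varre and Flammarion (2026) proved this for a model with one scalar attention parameter per head, the dot-product loss, and widely separated initial scales. We determine the vanishing-initialization trajectory without these three restrictions. Our result covers unconstrained attention logits, arbitrary initial directions, cross-entropy, and incomplete contexts. It gives the exact limiting time and height of every jump, and it shows that Gaussian initialization can trap training forever. We then study the query representation, which that work fixes at its optimal value and whose joint training it leaves open. For an open set of initial directions, training the query changes the limit: two heads learn the whole task, and every plateau after the second vanishes from the limiting loss curve.

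## 1 Introduction

In-context learning appears abruptly during training, together with circuits such as induction heads [Olsson et al., 2022]. When the circuit needs several heads, the loss often falls in several steps [Edelman et al., 2024]. A theory of this process should say which steps occur and when.

Varre and Flammarion [2026], henceforth [VF], proposed a recall task over permutations on which these questions can be studied with both layers trained together. They solve the first jump when a single head has a nonzero initialization. Their result on the whole trajectory [VF, Theorem 3.3] concerns a constrained model, in which head $h$ can only move its logit at the correct offset $h$. It shows that the heads activate in turn, at times $O(1/\epsilon)$, when their initial scales are of order $\epsilon$ and sufficiently separated.

That theorem also requires the dot-product loss, a context containing all $n!$ keys, and a query representation fixed at the solution. Controlling the error caused by the last assumption is listed there as an open problem.

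**Contributions.**

1. With the query fixed, we identify the limit of the unconstrained flow, with exact jump times and no separation condition. The result holds for both losses and every context size (Theorem 3.1).
2. We give an explicit condition under which heads never activate. It holds with positive probability under Gaussian initialization (Theorem 3.1(c)).
3. We show that the error caused by fixing the query does not vanish with $\epsilon$. From the same initialization, the model with a fixed query makes $n-1$ jumps, while the model with a learned query makes two (Theorem 3.2).

### 1.1 Related works

**Induction heads.** Nichani et al. [2024] and Chen et al. [2024] analyze training that is split into prescribed stages. Varre et al. [2025] show that partial solutions are nearly stationary. Yüksel et al. [2026] analyze successive phases of a one-layer model from initializations adapted to each phase. Rajaraman et al. [2024] and Ekbote et al. [2025] construct transformers that encode several positions through unequal attention weights within one head. Theorem 3.2 shows that gradient flow finds a related encoding even when there are enough heads to avoid it.

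**Saddle-to-saddle dynamics.** Pesme and Flammarion [2023] compute all jump times for diagonal linear networks. Our recursion follows the scheme of dormant and active units of Kunin et al. [2025], who prove that it describes gradient flow for diagonal linear networks and leave the general case open. Its first stage is the small-scale form of the conservation law and Riccati equation in [VF].

**Softmax dynamics.** Our order-preservation arguments are close in spirit to those of Varre, Rofin and Flammarion [2026] for a single softmax. Bounding the length of a trajectory by a gradient inequality is Łojasiewicz's method; see Kurdyka [1998]. We prove the inequalities that we use.

## 2 Problem Setting

**Notation.** For integers, $[i,j]=\{i,\dots,j\}$. We write $\mathfrak S_U$ for the permutations of $[1,n]$ that fix every point outside $U$, and $\mathbf 1_U$ for the indicator vector of $U$. Row $i$ of a matrix $G$ is $G_i$, and $J(a)=\operatorname{diag}(a)-aa^\top$. The constant $C$ and the constants in $\lesssim,\asymp,O(\cdot)$ do not depend on $\epsilon$ or on time.

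### 2.1 In-context associative recall task

Let $n=k+1\ge3$ and $2\le N\le n!$. A key is a permutation $(\pi_0,\dots,\pi_{n-1})$ of $n$ symbols. The context lists a uniformly random set of $N$ keys. Each key is followed by an independent uniform response from a set $\mathcal R$, where $\kappa:=1-1/|\mathcal R|>0$. The sequence ends with a uniformly chosen key $q$ from the context, and the model must return its response. The theory in [VF] has $N=n!$.

We label a key $\pi$ by the permutation $\sigma$ of $[1,n]$ with $\pi_{n-\sigma(j)}=q_{n-j}$. The correct key has label $\mathrm{id}$. The set $\mathcal C$ of labels in the context consists of $\mathrm{id}$ and a uniform set of $N-1$ other permutations.

### 2.2 The simplified model

We use the two-layer model of [VF] under its assumptions A0, A1 and A3.

- **(A0)** First-layer head $h\in[1,k]$ attends to the previous $n$ tokens with weights $a^h=\operatorname{softmax}(w^h)$, where $w^h\in\mathbb R^n$.
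- **(A1)** The second layer compares the output of head $h$ at a candidate position with the output of head $h-1$ at the last position, with weight $\beta_h^2$. Head $0$ is the skip connection. The comparison uses the form $I_n-\gamma\mathbf 1\mathbf 1^\top$ on key symbols and ignores response symbols.
- **(A3)** The second-layer softmax runs over response positions and copies the response.

The parameter $\gamma$ shifts all scores equally. The attention paid to label $\sigma$ is therefore $s_\sigma=e^{-D_\sigma}/\sum_{\sigma'\in\mathcal C}e^{-D_{\sigma'}}$, with margins

$$D_\sigma=\sum_{h=1}^k\beta_h^2\sum_{j=1}^n b^h_j\,\big(a^h_j-a^h_{\sigma(j)}\big).\tag{1}$$

Here $b^h_j$ is the weight of $q_{n-j}$ on the query side of the $h$th comparison. (The computations in [VF] carry a further constant factor $1+\gamma$ in the scores; we follow the stated form.) We consider two versions of the model.

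- **Learned query:** $b^1=e_1$ and $b^h=(0,a^{h-1}_1,\dots,a^{h-1}_{n-1})$ for $h\ge2$. This is what the architecture computes.
- **Fixed query (A2):** $b^h=e_h$, which is the value obtained when $a^{h-1}=e_{h-1}$.

### 2.3 The final problem setup

Let $\xi_\sigma$ indicate that key $\sigma$ carries the correct response, and let $z=\sum_{\sigma\in\mathcal C}s_\sigma\xi_\sigma$. The population loss is $\mathcal L=\mathbb E\,\phi(z)$. The dot-product (DP) loss has $\phi(z)=1-z$, and cross-entropy (CE) has $\phi(z)=-\log z$.

**Gradient flow.** All of $\beta$ and $w^1,\dots,w^k$ follow the gradient flow of $\mathcal L$ from

$$\beta_h(0)=\epsilon c_h,\qquad w^h(0)=\epsilon u^h,\qquad c_h>0,\quad u^h\in\mathbb R^n.$$

Negative $c_h$ are covered by symmetry. Define

$$\omega_\sigma=-\frac{\partial\mathcal L}{\partial D_\sigma},\qquad G_{ij}=\sum_{\sigma\ne\mathrm{id}}\omega_\sigma\big(\mathbb 1\{i=j\}-\mathbb 1\{\sigma(i)=j\}\big).$$

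The rows and columns of $G$ sum to zero. By the chain rule,

$$\dot\beta_h=2\beta_h\langle a^h,G^\top b^h\rangle,\qquad \dot w^h=\beta_h^2J(a^h)G^\top b^h+E^h.\tag{2}$$

Here $E^h=0$ if the query is fixed or $h=k$. Otherwise $E^h=\beta_{h+1}^2J(a^h)\,\mathsf SGa^{h+1}$, where $\mathsf Sy=(y_2,\dots,y_n,0)$.

## 3 Technical Results

**The plateaus.** Let $U\subseteq[1,n]$ be the set of offsets that have not been matched yet, and let $m=|U|$. Offset $n$ has no head, so it always belongs to $U$. On the corresponding plateau, attention is uniform on $\mathcal C\cap\mathfrak S_U$. Let $K_m$ be the size of this set and $z_m$ the average of $\xi$ over it. Put

$$\mathcal L_m=\mathbb E\,\phi(z_m),\qquad \lambda_m=\frac{m!}{n(m!-1)}\,\mathbb E\,\frac{|\phi'(z_m)|(1-z_m)}{K_m}\quad(m\ge2),\qquad \mathcal L_1=0.$$

When $N=n!$, these rates are

$$\lambda_m^{\rm DP}=\frac{\kappa}{n\,m!},\qquad \lambda_m^{\rm CE}=\frac{|\mathcal R|(1-\kappa^{m!})-1}{n(m!-1)}.$$

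**The jump times.** We use the time $\tau=\epsilon t$. Start from $T_0=0$, $U_0=[1,n]$ and $(\bar\beta_h,\bar w^h)=(c_h,u^h)$. During stage $j$, with $U=U_j$ and $m=|U|$, each head $h\in U$ follows

$$\frac{d\bar w^h}{d\tau}=\lambda_m\bar\beta_h^2\,g^h_U,\qquad \frac{d\bar\beta_h}{d\tau}=2\lambda_m\bar\beta_h x_h,\qquad g^h_U=e_h-\frac{\mathbf 1_U}{m},\quad x_h=\langle\bar w^h,g^h_U\rangle.\tag{3}$$

Let $d_m=1-1/m$. From a state $(\bar\beta,x)$, this system blows up after time

$$\Theta_m(\bar\beta,x)=\frac1{\lambda_m}\int_0^\infty\frac{dy}{d_m\bar\beta^2+4xy+2y^2}\qquad\text{if }x>-\bar\beta\sqrt{d_m/2},\tag{4}$$

and otherwise $\Theta_m=\infty$. Set $T_{j+1}=T_j+\min_h\Theta_m(\bar\beta_h,x_h)$, with the states evaluated at the start of stage $j$. Obtain $U_{j+1}$ by removing all minimizing heads. The other heads carry $(\bar\beta_h,\bar w^h)$ into the next stage. The last stage $j_*$ is the one with $T_{j_*+1}=\infty$.

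**Theorem 3.1 (Fixed query).** *Take either loss, any $2\le N\le n!$, any $c_1,\dots,c_k>0$ and any $u$.*

*(a) **Limit trajectory.** Let $\tau\in(T_j,T_{j+1})$. At time $\tau/\epsilon$, as $\epsilon\to0$, we have $\mathcal L\to\mathcal L_{|U_j|}$. Each head $h\notin U_j$ satisfies $\beta_h\to\infty$ and $a^h\to e_h$. Each head $h\in U_j$ satisfies $(\beta_h,w^h)/\epsilon\to(\bar\beta_h,\bar w^h)(\tau)$.*

*(b) **Order of learning.** If $u=0$, all heads activate, in decreasing order of $c_h$. Two heads share a jump exactly when their $c_h$ are equal. The first jump time is*

$$T_1=\frac{\pi}{2\lambda_n\sqrt{2d_n}\,\max_hc_h}.$$

*(c) **Success and failure.** If $U_{j_*}=\{n\}$, then $\lim_{t\to\infty}\mathcal L=0$ for all small $\epsilon$. Suppose instead that $m=|U_{j_*}|\ge2$ and that every remaining head starts stage $j_*$ with $x_h<-\bar\beta_h\sqrt{d_m/2}$. Then $\lim_{t\to\infty}\mathcal L=\mathcal L_m>0$ for all small $\epsilon$. Each case occurs on a nonempty open set of $(c,u)$.*

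**Comparison with the constrained model.** In [VF, Theorem 3.3], the direction of each head is imposed and the ratios $c_{h+1}/c_h$ must be small. Here the direction is a conclusion, and for $u=0$ any distinct $c_h$ give $k$ distinct jumps. The failure in (c) does not occur when $u=0$, but it has positive probability when $(c,u)$ is Gaussian.

**Sketch of proof.** Once the correct logit of a head is its largest, it remains the largest. A monotone comparison between $\beta_h^2$ and $1/(1-a^h_h)$ then takes the place of a conservation law. As observed in [VF], the key that swaps offsets $h$ and $n$ supplies a gradient that no other head can remove. Each jump therefore takes time $o(1/\epsilon)$, during which the small heads barely move. Appendix A.1 gives the details.

### 3.1 The dynamics with a learned query

**Theorem 3.2 (Learned query).** *Take the DP loss, $N=n!$ and $n\ge4$. Let $0<c_h<nc_1$ for all $h$. There is $\eta_0>0$ such that the following holds whenever*

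$$\|u\|<\eta_0,\qquad u^1_2>\dots>u^1_n,\qquad u^2_3>\dots>u^2_n.$$

*(a) **Two jumps.** There are $0<\widehat T_1<\widehat T_2<\infty$ such that*

$$\lim_{\epsilon\to0}\mathcal L(\tau/\epsilon)=\begin{cases}\mathcal L_n,&0\le\tau<\widehat T_1,\\ \mathcal L_{n-1},&\widehat T_1<\tau<\widehat T_2,\\ 0,&\tau>\widehat T_2.\end{cases}$$

*(b) **Two heads.** The parameters of heads $3,\dots,k$ remain $O(\epsilon)$ on every bounded interval of $\tau$.*

*(c) **Fast collapse.** For small $\epsilon$, the loss falls from above $\mathcal L_{n-2}$ to below $1/\log(1/\epsilon)$ in time at most $\log^C(1/\epsilon)$.*

The hypotheses allow arbitrarily separated $c_1\gg\dots\gg c_k$. If the $c_h$ are distinct, the recursion (3)–(4) is continuous at $u=0$. For small $\eta_0$, the fixed-query model started at the same point then has $k$ distinct jumps, each a time $\asymp1/\epsilon$ from the next. The two models thus have different limits.

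**Sketch of proof.** Heads 1 and 2 give the key that swaps offsets $j,j+1\ge3$ the margin

$$\beta_2^2\,(a^1_{j-1}-a^1_j)(a^2_j-a^2_{j+1}).$$

Fixing the query sets the first difference to zero. When the query is learned, the two differences amplify each other. The rate is proportional to the attention left on unused offsets, which is at least an inverse power of $\log(1/\epsilon)$. Differences of size $\epsilon$ therefore become large in polylogarithmic time, long before head 3 can activate. We follow the nonlinear phase by showing that both heads keep their weights in the same order. Appendix A.2 gives the details.

### 3.2 Limitations and conclusion

**Limitations.** We keep A0, A1 and A3, and we study population gradient flow at fixed $n$. Theorem 3.2 covers the DP loss and an open set of directions that has $u=0$ on its boundary. It does not cover $u=0$ itself, or almost every $u$. Its polylogarithmic phases may look like plateaus at moderate $\epsilon$, so it is compatible with the experiments in [VF].

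**Conclusion.** With a fixed query, an explicit recursion describes the whole limiting trajectory. With a learned query, the weak attention that trained heads leave on other positions can complete the task before the remaining heads activate.

## References

S. Chen, H. Sheen, T. Wang, and Z. Yang. Unveiling induction heads: Provable training dynamics and feature learning in transformers. *NeurIPS*, 2024.

B. L. Edelman, E. Edelman, S. Goel, E. Malach, and N. Tsilivis. The evolution of statistical induction heads: In-context learning Markov chains. arXiv:2402.11004, 2024.

C. Ekbote et al. What one cannot, two can: Two-layer transformers provably represent induction heads on any-order Markov chains. arXiv:2508.07208, 2025.

D. Kunin et al. Alternating gradient flows: A theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3), 1998.

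E. Nichani, A. Damian, and J. D. Lee. How transformers learn causal structure with gradient descent. *ICML*, 2024.

C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.

S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.

N. Rajaraman, M. Bondaschi, K. Ramchandran, M. Gastpar, and A. V. Makkuva. Transformers on Markov data: Constant depth suffices. arXiv:2407.17686, 2024.

[VF] A. Varre and N. Flammarion. Incremental learning in transformers for in-context associative recall. *NeurIPS*, 2026.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

A. Varre, G. Yüce, and N. Flammarion. Learning in-context n-grams with transformers: Sub-n-grams are near-stationary points. *ICML*, 2025.

O. K. Yüksel, R. Alvarez Lucendo, and N. Flammarion. Incremental learning of sparse attention patterns in transformers. *ICML*, 2026.

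## A Proofs of Main Results

The lemmas in Appendices B and C do not depend on this appendix. Throughout, $\epsilon$ is sufficiently small.

### A.1 Proof of Theorem 3.1

**The limit system.** Along (3), $dx/d\tau=\lambda_md_m\bar\beta^2$, and $d_m\bar\beta^2-2x^2$ is constant. The increment $y=x-x_0$ therefore solves

$$dy/d\tau=\lambda_m(d_m\bar\beta_0^2+4x_0y+2y^2),$$

which proves (4). A short time $\delta$ before blow-up, $y\asymp\bar\beta\asymp1/\delta$. Since $\bar w=\bar w_0+y\,g^h_U/d_m$, at that time

$$\bar\beta_h\gtrsim1/\delta,\qquad \bar w^h_h-\max_{i\ne h}\bar w^h_i\gtrsim1/\delta,\tag{5}$$

with constants independent of $\delta$.

**Small heads.** Suppose that $G$ is bounded and head $h$ is $O(\epsilon)$. The vector $G^\top b^h$ has zero sum. Expanding (2) shows that $(\hat\beta,\hat w)=(\beta_h,w^h)/\epsilon$ satisfies

$$\frac{d\hat w}{d\tau}=\hat\beta^2\Big(\frac{G^\top b^h}n+O(\epsilon)\Big),\qquad \frac{d\hat\beta}{d\tau}=2\hat\beta\Big(\frac{\langle\hat w,G^\top b^h\rangle}n+O(\epsilon)\Big).\tag{6}$$

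**Aligned heads.** Call a head *aligned* from a time at which it meets the initial conditions of Lemma C.2. Suppose that every head is either aligned or $O(\epsilon)$.

While $\min_\sigma D_\sigma\ge-\eta$, Lemma C.1 shows that $G$ is bounded and has nonpositive off-diagonal entries. The transposition $(h\,n)$ has margin $\beta_h^2(a^h_h-a^h_n)\le\beta_h^2$, so $G_{hh}\gtrsim e^{-\beta_h^2}$. Hence Lemma C.2 applies to each aligned head, with $g=G_h$ and $E=0$.

By part (i) of that lemma, aligned heads contribute nonnegatively to every margin. Thus $D_\sigma\ge-O(\epsilon^2)$, and the threshold $-\eta$ is never reached.

**Part (a).** We induct on the stage, and also prove uniform convergence of the small heads on $[0,\tau]$. In stage 0, Lemma C.1 gives $G_h/n\to\lambda_ng^h_{U_0}$ while all heads are $O(\epsilon)$. The claim follows from (6) and Grönwall's inequality.

Assume the claim before $T_j$, and fix $\tau\in(T_j,T_{j+1})$. Stop the flow if a rescaled head in $U_j$ leaves a fixed ball whose interior contains its limit path on $[0,\tau]$.

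By (5), the heads in $U_{j-1}\setminus U_j$ are aligned at time $(T_j-\delta)/\epsilon$, with $r\asymp\epsilon/\delta$ in Lemma C.2. At rescaled times beyond $T_j+C\delta$, that lemma gives $\beta_h\to\infty$ and $a^h\to e_h$. It applies to each head separately, so ties cause no difficulty.

Since $\delta$ is arbitrary, $e^{-D_\sigma}\to\mathbb 1\{\sigma\in\mathfrak S_{U_j}\}$ at every rescaled time after $T_j$, up to the stopping time. By Lemma C.1, the coefficients in (6) converge boundedly and almost everywhere to those in (3). Grönwall's inequality gives uniform convergence up to the stopping time, which therefore exceeds $\tau$. The limit of the loss follows by continuity.

**Part (b).** Let $u=0$ and $y_h=\int_0^\tau\lambda\bar\beta_h^2$, where $\lambda$ is the rate of the current stage. For $h\in U\subseteq U'$ we have $\langle g^h_{U'},g^h_U\rangle=d_{|U|}$, so $x_h=d_my_h\ge0$. All remaining heads thus solve the same system,

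$$dy/d\tau=\lambda_m\bar\beta^2,\qquad d\log\bar\beta/d\tau=2\lambda_md_my.$$

If $c_h>c_{h'}$, this system preserves $\bar\beta_h>\bar\beta_{h'}$ and $y_h\ge y_{h'}$. Equal initial values remain equal. For $x\ge0$, the time $\Theta_m$ is finite and strictly decreasing in both arguments. This proves the ordering, and (4) at $x=0$ gives $T_1$.

**Part (c).** If all heads become aligned, Lemma C.2 applies for all later times, and the loss tends to zero.

In the second case, each remaining head has $\bar\beta_h\to0$ and $x_h\to x_h^\infty<0$ as $\tau\to\infty$. Fix a large $\tau_0$. By Lemma C.2, the convergence of the aligned heads is uniform over $\tau\ge\tau_0$. As long as the remaining rescaled heads stay in a small fixed neighborhood of their values at $\tau_0$, equation (6) gives

$$d\hat\beta/d\tau\le-\hat\beta/C,\qquad \|d\hat w/d\tau\|\le C\hat\beta^2,$$

with $C$ independent of $\tau_0$. Their total movement is then $O(\hat\beta(\tau_0))$, so for large $\tau_0$ they never leave that neighborhood. Their $\beta_h$ tend to zero, and $\mathcal L\to\mathcal L_m$.

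Failure occurs on the open set where the strict inequality holds for all heads at $\tau=0$. Success occurs on the open set where $u^h_h>\max_{i\ne h}u^h_i$ for all $h$, because (3) preserves this condition and it implies $x_h>0$. ∎

### A.2 Proof of Theorem 3.2

Put $L=\log(1/\epsilon)$ and $\ell=(\log L)^2$. The symbol $\Lambda$ denotes a bound of the form $(\log L)^C$, which may change from line to line. Abbreviate

$$X=\beta_1^2,\quad Y=\beta_2^2,\quad (w,a)=(w^1,a^1),\quad (w',a')=(w^2,a^2),\quad b=b^2.$$

With $\Phi=\sum_\sigma e^{-D_\sigma}$, we have $\mathcal L=\kappa(1-1/\Phi)$ and $\omega_\sigma=\kappa\Phi^{-2}e^{-D_\sigma}$. We use the last formula for $\sigma=\mathrm{id}$ as well. Since $\Phi\ge1$ decreases along the flow, $\omega_\sigma\asymp e^{-D_\sigma}$, the sum $W=\sum_\sigma\omega_\sigma$ is $\asymp1$, and $G$ is bounded.

Let $\Omega=G_{11}$ and $\Omega'=G_{22}$. These are the total weights of the permutations that move $1$ and $2$, respectively. While the heads $h\ge3$ are $O(\epsilon)$,

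$$D_\sigma=X(a_1-a_{\sigma(1)})+Y\Delta_\sigma+O(\epsilon^3),\qquad \Delta_\sigma=\sum_{j\ge2}b_j(a'_j-a'_{\sigma(j)}).\tag{7}$$

The gradient of the error term in $\vartheta=(\beta_1,\beta_2,w,w')$ is also $O(\epsilon^3)$. Moreover,

$$\dot w=J(a)y,\quad y=XG_1+Y\mathsf SGa',\qquad \dot w'=J(a')y'+O(\epsilon^3),\quad y'=YG^\top b.\tag{8}$$

We track the relative gaps

$$p_j=1-\frac{a_j}{a_{j-1}},\qquad p'_j=1-\frac{a'_{j+1}}{a'_j},\qquad r_j=p_j+p'_j.$$

Their equations, with the terms $B_j,B'_j,\hat B_j,f_j,\hat f_j,f'_j$, are given in Lemma B.1.

#### Phase I: the first two plateaus

While head $h+1$ is $O(\epsilon)$, we have $E^h=O(\epsilon^3)$. Equation (6) then holds with an additional $O(\epsilon)$ error.

Initially, head 1 has the limit system (3). For $h\ge2$ we have $b^h\to(\mathbf 1-e_1)/n$, so $G^\top b^h=-G_1/n+o(1)$. These heads follow (3) with rate $\lambda_n/n$ and direction $-g^1_{[1,n]}$. At $u=0$, their blow-up times are $nc_1/c_h>1$ times that of head 1. For small $u$, head 1 therefore blows up first, at a time $\widehat T_1$.

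Now argue as in A.1. Lemma C.2 applies to head 1 with $g=G_1$ and $\int\|E^1\|=O(\epsilon^2)$. After $\widehat T_1$ we have $b\to e_2$, and $G^\top b^h\to0$ for $h\ge3$. Head 2 follows (3) with $U=[2,n]$, and the limits of the later heads are constant. For small $u$, head 2 starts this stage with $\bar\beta_2\ge c_2/2$ and $x_2=\langle u^2,g^2_{[2,n]}\rangle$ small. It blows up at a finite time $\widehat T_2$. This proves (a) before $\widehat T_2$.

If $v$ is the joint norm of the parameters of the heads $h\ge3$, then (2) gives

$$|\dot v|\lesssim\|G\|v^2.\tag{9}$$

These heads thus remain $O(\epsilon)$ until $(\widehat T_2+\delta_0)/\epsilon$, for some $\delta_0>0$. Fix $\delta\ll\delta_0$ and let $t_1=(\widehat T_2-\delta)/\epsilon$. The next two phases will end before $(\widehat T_2+C\delta)/\epsilon$, with this $C$ independent of $\delta$. Other constants may depend on $\delta$.

We record the state at $t_1$. Lemma C.2 gives $X(1-a_1)\lesssim1$, so $\Omega\asymp e^{-X}$. It also gives $\dot X\asymp Xe^{-X}$ over a time $\asymp1/\epsilon$, starting from $X\asymp1$. Hence $e^X/X\asymp1/\epsilon$, and

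$$X\sim L,\qquad e^{-X}\asymp\epsilon/L,\qquad L^{-C_0}\le a_i\lesssim1/L\quad(i\ge2),\tag{10}$$

where the lower bound, with a constant $C_0$, comes from Lemma C.2(iii).

Let $H=X(1-a_1)\Omega$, so that $\int_0^{t_1}H\lesssim\log L$. For $3\le j\le n$, Lemma B.1 gives $|\dot p_j|\lesssim H(|p_j|+\epsilon^2)+\epsilon^3L$. Since $p_j(0)\asymp\epsilon$, Grönwall's inequality yields the first of the estimates

$$\epsilon L^{-C}\le p_j(t_1)\le\epsilon L^C\quad(3\le j\le n),\qquad p'_j(t_1)\asymp\epsilon\quad(3\le j\le n-1).\tag{11}$$

The second holds because both limit directions of head 2 are constant on $[3,n]$.

#### Phase II: amplification of the gaps

In this phase $j$ ranges over $[3,n-1]$, and $\rho=\max_jr_j$. By (5), head 2 meets the initial conditions of Lemma C.2 at $t_1$, with $r\asymp\epsilon/\delta$. Let $t_*$ be the time in part (ii) of that lemma. We follow the flow while $t\le t_*+L^{C_0+3}$ and

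$$p_j,p'_j>0,\qquad \rho<e^{-\ell},\qquad Y<\ell/2,\qquad \|w-w(t_1)\|_\infty<1,\qquad a'_2>\max_{i\ne2}a'_i.\tag{12}$$

We show that this interval ends with $\rho=e^{-\ell}$.

*The large coordinates.* Under (12), $X$ increases, $1-a_1\lesssim1/L$, and

$$\Delta_\sigma\ge a_1(a'_2-a'_{\sigma(2)})-(1-a_1).\tag{13}$$

With (7) and (10), this gives $\Omega\lesssim\epsilon/L$.

Let $g=G^\top b$. Because the columns of $G$ sum to zero, $g=(b_2-b_3)G_2+O(\Omega+\rho)$. Since $b_1=0$, we have $g_1\le0$. For $i\ge3$,

$$-G_{2i}\ge\omega_{(2\,i)}\gtrsim e^{-Y}\gg\Omega+\rho.$$

Hence $g_i\le0$ for $i\ne2$, and $g_2\asymp\Omega'\gtrsim e^{-Y}$. Lemma C.2 therefore applies to head 2. It shows that $a'_2$ remains largest, that $Y(1-a'_2)\lesssim1$, and that $t_*\le t_1+C\delta/\epsilon$.

Now (13) gives $\Omega'\asymp e^{-Y}$, so $\dot Y\lesssim Ye^{-Y}$. Since $Y\lesssim1$ until $t_*$, we get $Y\lesssim\log L$ throughout. With $H'=Y(1-a'_2)\Omega'$, Lemma C.2(iii) gives

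$$\int H'\lesssim\log\log L,\qquad a'_i\ge1/\Lambda,\qquad \int Y\Omega'\le\Lambda.$$

We also have $\int\Omega\lesssim1/L$ and $\dot X\le4X\Omega$, so $X\sim L$.

A permutation fixing 1 and 2 changes $a'$ and $b$ by $O(\rho)$. Thus $\|Ga'\|\lesssim\Omega+\Omega'+\rho\lesssim\Omega'$. Since $\|J(a)\|\lesssim1/L$, equation (8) gives $\|\dot w\|\lesssim\Omega+Y\Omega'/L$. Therefore

$$\|w-w(t_1)\|\le\Lambda/L,\qquad |a_i-a_{i'}|\le b_3\Lambda/L\quad(i,i'\ge2),\tag{14}$$

where the second bound also uses (11). The last three conditions in (12) cannot fail.

*The small gaps.* Put $A=WYb_3a'_3$, $I(t)=\int_{t_1}^tA$ and $B=H'+\Omega+Y\Omega'/L$. The estimates above bound the terms of Lemma B.1 as follows.

- Both coupling coefficients are $A(1+O(\rho))$, and $A\rho\lesssim B$.
- The terms $B_j$, $B'_j$, $\hat B_j$, $\|\dot w\|$ and $\|\dot w'\|$ are $O(B)$, and $e^{C\int B}\le\Lambda$.
- We have $0\le\hat f_j\lesssim Y\Omega$. Since $\Omega'\ge L^{-C}$, this gives $\int\hat f_j\le\epsilon L^C$.
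- By (14), $|f'_j|\le A\Lambda\epsilon/L$.

Adding the two gap equations gives

$$\dot r_j=(A+O(B))r_j+\hat f_j+O(A\Lambda\epsilon/L+\epsilon^3L).$$

Variation of constants, (11) and $\int Ae^{-I}\le1$ yield

$$\epsilon e^{I}/\Lambda\le r_j\le\epsilon L^Ce^{I}.\tag{15}$$

Before $t_*$, we have $I\lesssim\int Y\lesssim\int H'\lesssim1$. Dropping the nonnegative terms in each gap equation gives

$$p_j\ge p_j(t_1)/\Lambda-\Lambda\epsilon^2L>0,\qquad p'_j\ge p'_j(t_1)/\Lambda-\Lambda\epsilon/L>0.$$

After $t_*$, we have $A\ge L^{-C_0-1}$. If one of $p_j,p'_j$ reached zero, the other would be at least $\epsilon/\Lambda$ by (15). The vanishing gap would then have a positive derivative, which is impossible.

Finally, reaching the time limit would give $I\ge L^2$, contradicting (15). So the phase ends at a time $t_2\in(t_*,t_*+L^C]$ with $\rho=e^{-\ell}$. At that time, (15) and Lemma C.2 give

$$r_j\ge e^{-2\ell}\ \ (2\le j\le n-1),\quad p_2\gtrsim1,\quad X\sim L,\quad 1\le Y\le\Lambda,\quad \|w\|+\|w'\|\lesssim\log L.\tag{16}$$

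At $t_*$ we had $Y\lesssim1$ and $\rho=o(1)$. Counting the permutations that fix 1 and 2, together with $(2\,3)$, gives $\Phi(t_*)\ge(n-2)!-o(1)+e^{-C}$. Thus

$$\mathcal L(t_*)>\mathcal L_{n-2}.\tag{17}$$

#### Phase III: the nonlinear phase

Now $j$ ranges over $[2,n-1]$. We follow the flow on $[t_2,t_2+e^\ell]$ while

$$p_j,p'_j>0,\qquad \|\vartheta-\vartheta(t_2)\|<\ell^2,\qquad a_n<a_1/2,\qquad Y>1/2.\tag{18}$$

These conditions imply that $X\sim L$, that $Y\le\Lambda$, and that $a_1$ is the largest entry of $a$. Put $\nu=e^{-\sqrt L}$ and $\Gamma=\|\dot\vartheta\|+\nu$.

Let $\mu_j=b_j-b_{j+1}$ and $\mu'_j=a'_j-a'_{j+1}$, both of which are positive. Define

$$F_m(\sigma)=\sum_{i=2}^m(a'_i-a'_{\sigma(i)}),\qquad F'_m(\sigma)=\sum_{i=2}^m(b_i-b_{\sigma^{-1}(i)}).$$

If $\sigma(1)=1$, summation by parts gives

$$F_m=\sum_{m'}M_{mm'}\mu'_{m'},\qquad F'_{m'}=\sum_m\mu_mM_{mm'},\qquad \Delta_\sigma=\sum_{m,m'}\mu_mM_{mm'}\mu'_{m'}.\tag{19}$$

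The indices run over $[2,n-1]$, and

$$M_{mm'}=\min(m,m')-1-\#\{i\in[2,m]:\sigma(i)\le m'\}$$

is a nonnegative integer.

*Step 1: test directions.* For $m\in[2,n-1]$ and $0\le s\le b_m$, let $V$ be the direction with components $s/a_i$ along $w_i$ for $i<m$, and $(m-1)s\beta_2/2$ along $\beta_2$. Then $\|V\|\lesssim1+s\sqrt Y$ and $\partial_V(Yb_i)=Ys\,\mathbb 1\{2\le i\le m\}$. Consequently,

$$\partial_VD_\sigma=YsF_m(\sigma)+Xs\,\mathbb 1\{\sigma(1)\ge m\}-(m-1)sX(a_1-a_{\sigma(1)}).$$

If $X(a_1-a_{\sigma(1)})>L^{2/3}$, then $L\omega_\sigma\le\nu$ by (7). The identity $\sum_\sigma\omega_\sigma\partial_VD_\sigma=\langle V,\dot\vartheta\rangle$ thus gives

$$Ys\sum_{\sigma(1)=1}\omega_\sigma F_m(\sigma)+Xs\sum_{\sigma(1)\ge m}\omega_\sigma\lesssim(1+s\sqrt Y)\Gamma+L^{2/3}\Omega.$$

Every term on the left is nonnegative. Taking $m=2$ and $s=a_1\ge1/n$ gives

$$\Omega\le\Lambda\Gamma/L.\tag{20}$$

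Substituting this back proves the first of the following bounds, for $\sigma(1)=1$:

$$Ys\,\omega_\sigma F_m\lesssim(1+s\sqrt Y)\Gamma\ \ (s\le b_m),\qquad Ys\,\omega_\sigma F'_m\lesssim(1+s\sqrt Y)\Gamma\ \ (s\le a'_m).\tag{21}$$

For the second, use components $s/a'_i$ along $w'_i$ for $2\le i\le m$, with the same component along $\beta_2$. Then $\partial_VD_\sigma=YsF'_m(\sigma)+O(\epsilon^3)$. Here $F'_m\ge0$ for every $\sigma$, because $b_2,\dots,b_m$ are the largest entries of $b$.

*Step 2: length of the trajectory.* Let $\sigma(1)=1$ and $d=Y\Delta_\sigma>0$. Choose the largest term in the last sum of (19), and put $s=\min(\mu_m,\mu'_{m'})$. Then $s\sqrt Y\le\sqrt d$. The bound in (21) corresponding to the smaller gap gives $de^{-d}\lesssim(1+\sqrt d)\Gamma$. Hence $\min(e^{-d},1-e^{-d})\lesssim\Gamma$.

The terms of $\Phi$ with $\sigma(1)\ne1$ are controlled by (20). Summing over $\sigma$ gives

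$$\operatorname{dist}(\Phi,\mathbb Z)\lesssim\Gamma.$$

Let $\psi(x)=\int_0^x(\operatorname{dist}(x',\mathbb Z)+e^{-\ell})^{-1}dx'$, so that $0\le\psi(\Phi)\lesssim\ell$. Gradient flow gives $-\dot\Phi\gtrsim\|\dot\vartheta\|^2$. Thus $-\frac d{dt}\psi(\Phi)\gtrsim\|\dot\vartheta\|$ whenever $\|\dot\vartheta\|\ge e^{-\ell}$. The remaining times contribute at most 1 to the length. Therefore

$$\int\Gamma\lesssim\ell,\qquad \int\Omega\le\Lambda/L.\tag{22}$$

*Step 3: bounds on the parameters.* By (22), the second condition in (18) cannot fail. By (19), $\dot Y\ge-4Y\Omega$, so the fourth cannot fail either.

In (8), $y_n\le0$ and $\langle a,y\rangle=(\dot X+\dot Y)/4\ge-Y\Omega$. Hence $\dot w_n\le Y\Omega$, and $w_n$ increases by at most $o(1)$. The sums $\sum_iw_i$ and $\sum_iw'_i$ are conserved and are $O(\epsilon)$. By (10), (11) and (14), it follows that $w_n(t_2)\to-\infty$, while $w_1=\max_iw_i\ge-O(\epsilon)$ throughout. So the third condition cannot fail.

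Next, (8) gives

$$\frac d{dt}\sum_ie^{-w_i}=\frac{n\langle a,y\rangle-\sum_iy_i}{\sum_ie^{w_i}}.$$

The denominator is at least 1. Also $|\langle a,y\rangle|\lesssim L\Gamma$ and $|\sum_iy_i|=Y|(Ga')_1|\le Y\Omega$. By (16) and (22), $\sum_ie^{-w_i}\le L^C$. The same computation applies to $w'$, where $\sum_iy'_i=0$ and $\langle a',y'\rangle=\dot Y/4$, and the error in (8) contributes $o(1)$. With the conserved sums, this gives

$$a_i,\ a'_i\ge L^{-C}\qquad\text{for all }i.\tag{23}$$

*Step 4: preservation of the order.* For $\sigma(1)=1$, we have $F_i-F_{i-1}=a'_i-a'_{\sigma(i)}$ and $F_1=F_n=0$, and likewise for $F'$. Apply (21) with $m\in\{i-1,i\}$ and $s=b_i$ or $s=a'_i$. For $\sigma(1)\ne1$, use (20). For every $\sigma$ and $i\ge2$, this yields

$$\omega_\sigma\big(b_i|a'_i-a'_{\sigma(i)}|+a'_i|b_i-b_{\sigma^{-1}(i)}|\big)\le\Lambda\Gamma.\tag{24}$$

For the transposition $(j\ j{+}1)$, this reads

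$$b_ja'_j\,r_j\,e^{-Y\mu_j\mu'_j}\le\Lambda\Gamma.\tag{25}$$

If $\min(p_j,p'_j)\le L^{-1/2}$, then $Y\mu_j\mu'_j\le1$. In that case (24), (25) and the triangle inequality give

$$B_j+B'_j\le\Lambda\Gamma.\tag{26}$$

We next bound $\hat B_j\le X^2\Omega$. While $p_2<L^{-1/2}$, Lemma B.1 and (26) give

$$\dot p_2\ge\frac{X\Omega}{2n}-\Lambda\Gamma p_2-\nu.$$

By (16) and (22), $p_2\ge e^{-\Lambda}$ throughout. Divide by $p_2$ and integrate over the excursions below $L^{-1/2}$. On each excursion, the net change of $\log p_2$ is nonpositive. Hence

$$\int_{\{p_2<L^{-1/2}\}}\frac{X\Omega}{p_2}\le\Lambda.$$

By (7) and (18), $\Omega\lesssim e^{Y-Xp_2/(2n)}$. If $Xp_2\ge2n(Y+2\ell)$, this gives $X^2\Omega\le e^{-\ell}$. Otherwise $p_2<L^{-1/2}$ and $X^2\Omega\le\Lambda X\Omega/p_2$. Together these bounds give $\int X^2\Omega\le\Lambda$.

In Lemma B.1, the terms $f_2$, $\hat f_j$, and $f'_j$ for $j\le n-2$ are nonnegative. The term $f'_{n-1}$ can be negative only when $a_{n-1}<a_n<a_1/2$. In that case every $\sigma$ with $\sigma(1)\ge n-1$ has weight at most $e^{-L/C}$, so $f'_{n-1}\ge-\nu$.

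By (23), whenever $\min(p_j,p'_j)\le L^{-1/2}$ we therefore have

$$\dot p_j\ge L^{-C}p'_j-\tilde Bp_j-2\nu,\qquad \dot p'_j\ge L^{-C}p_j-\tilde Bp'_j-2\nu,\tag{27}$$

where $\tilde B=\Lambda\Gamma+X^2\Omega$ satisfies $\int\tilde B\le\Lambda$. Adding these inequalities and using (16) gives $r_j\ge e^{-\Lambda}$ throughout. Since $\nu\ll L^{-C}e^{-\Lambda}$, a gap that reached zero would have a positive derivative. Thus (18) holds on all of $[t_2,t_2+e^\ell]$.

*Step 5: conclusion.* Let $\chi_j=\log\min(r_j,1/L)$. It is nonpositive and starts at or above $-2\ell$. By (27), almost everywhere,

$$\dot\chi_j\ge(L^{-C}-\tilde B-4\nu/r_j)\,\mathbb 1\{r_j<1/L\}.$$

Integrating shows that the times at which some $r_j<1/L$ have total measure at most $L^C$. For any fixed $C_1$, (22) shows that $\{\Gamma>L^{-C_1}\}$ has measure at most $L^{C_1+1}$. Since $e^\ell$ exceeds every power of $L$, some time $t_3\le t_2+L^C$ lies outside both sets.

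For large $C_1$, equations (20), (23) and (25) give $\Omega\le L^{-2}$ and $e^{-Y\mu_j\mu'_j}\le L^{-2}$ at $t_3$, for all $j$. If $\sigma\ne\mathrm{id}$ fixes 1 and $m$ is the smallest point it moves, then $M_{mm}=1$, so $\Delta_\sigma\ge\mu_m\mu'_m$. Therefore

$$\mathcal L(t_3)\le\Phi(t_3)-1\lesssim L^{-2}.$$

Together with (17), this proves (c). The loss is nonincreasing, $t_3\le(\widehat T_2+C\delta)/\epsilon$, and $\delta$ is arbitrary. This completes (a). After $t_3$ we have $\|G\|\lesssim\mathcal L=o(1)$, so (9) proves (b). ∎

## B Computations of the Derivatives

**Lemma B.1 (Gap equations).** *Use the notation of A.2. Assume that the heads $h\ge3$ are $O(\epsilon)$, that $X,Y\lesssim L$, and that the gaps are bounded. The following identities hold up to errors $O(\epsilon^3L)$.*

*(i) Let $f_j=Xa_j(G_{1,j-1}-G_{1j})$. For $2\le j\le n$,*
$$\dot p_j=f_j+\dot w_jp_j+O(Y\|Ga'\|).$$
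*Moreover, $f_2\ge Xa_2\Omega$. For $j\ge3$, we have $f_j=-\hat B_jp_j+\hat f_j$, where $\hat f_j$ has the sign of $a'_{j-1}-a'_j$ and*
$$0\le\hat B_j\le X^2a_{j-1}a_j\Omega,\qquad |\hat f_j|\le Xa_jY\Omega.$$

*(ii) For $2\le j\le n-1$,*
$$\dot p_j=WYb_{j+1}a'_j\,p'_j+(\dot w_j-B_j)p_j+f_j,$$
$$\dot p'_j=WYb_ja'_{j+1}\,p_j+(\dot w'_{j+1}-B'_j)p'_j+f'_j.$$
*Here $f'_j$ has the sign of $a_j-a_{j+1}$, and*
$$0\le B_j\le Y^2b_jb_{j+1}\sum_\sigma\omega_\sigma\big(a'_{\sigma(j)}-a'_{\sigma(j+1)}\big)^2,$$
$$0\le B'_j\le Y^2a'_ja'_{j+1}\sum_\sigma\omega_\sigma\big(b_{\sigma^{-1}(j)}-b_{\sigma^{-1}(j+1)}\big)^2,$$
$$|f'_j|\le XY|a_j-a_{j+1}|\sum_{\sigma(1)\in\{j,j+1\}}\omega_\sigma.$$

*Proof.* Differentiating the gaps along (8) gives

$$\dot p_j=a_j(y_{j-1}-y_j)+\dot w_jp_j,\qquad \dot p'_j=a'_{j+1}(y'_j-y'_{j+1})+\dot w'_{j+1}p'_j+O(\epsilon^3).$$

This proves the first formula in (i). The bound on $f_2$ follows from $G_{12}\le0$.

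For the remaining claims we pair permutations. For any pair, $\omega_\sigma-\omega_{\tilde\sigma}=\bar\omega_\sigma(D_{\tilde\sigma}-D_\sigma)$, where the logarithmic mean $\bar\omega_\sigma$ lies between $0$ and $(\omega_\sigma+\omega_{\tilde\sigma})/2$. We omit the $O(\epsilon^3)$ terms of (7).

For $j\ge3$ and $\sigma(1)=j-1$, take $\tilde\sigma=(j{-}1\ j)\circ\sigma$. Then

$$D_{\tilde\sigma}-D_\sigma=Xa_{j-1}p_j-Y(a'_{j-1}-a'_j)\,b_{\sigma^{-1}(j)}.$$

Since $f_j=Xa_j\sum_{\sigma(1)=j-1}(\omega_{\tilde\sigma}-\omega_\sigma)$, this proves (i).

For (ii), put $\delta_\sigma=a'_{\sigma(j)}-a'_{\sigma(j+1)}$. Then

$$(Ga')_j-(Ga')_{j+1}=Wa'_jp'_j-\sum_\sigma\omega_\sigma\delta_\sigma.$$

The pairing $\tilde\sigma=\sigma\circ(j\ j{+}1)$ reverses the sign of $\delta_\sigma$ and has $D_{\tilde\sigma}-D_\sigma=Yb_jp_j\delta_\sigma$. The last sum is therefore $\frac12Yb_jp_j\sum_\sigma\bar\omega_\sigma\delta_\sigma^2$. This gives the equation for $p_j$.

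Similarly, put $\delta'_\sigma=b_{\sigma^{-1}(j)}-b_{\sigma^{-1}(j+1)}$. Then

$$(G^\top b)_j-(G^\top b)_{j+1}=Wb_jp_j-\sum_\sigma\omega_\sigma\delta'_\sigma.$$

The pairing $\tilde\sigma=(j\ j{+}1)\circ\sigma$ reverses the sign of $\delta'_\sigma$ and has

$$D_{\tilde\sigma}-D_\sigma=Ya'_jp'_j\delta'_\sigma+X(a_{\sigma(1)}-a_{\tilde\sigma(1)}).$$

The first term produces $B'_j$. The second is nonzero only for pairs that have a member with $\sigma(1)=j$. For that member $-1\le\delta'_\sigma\le0$, because $b_1=0$. This gives the sign of $f'_j$ and its bound. ∎

## C Technical Lemmas

**Lemma C.1 (Gradient weights).** *For either loss and any $N$, there is $\eta>0$ such that $\omega_\sigma\asymp e^{-D_\sigma}$ for all $\sigma\ne\mathrm{id}$ whenever all margins are at least $-\eta$. If $e^{-D_\sigma}\to\mathbb 1\{\sigma\in\mathfrak S_U\}$ for all $\sigma$, with $|U|=m$, then $\mathcal L\to\mathcal L_m$ and $G_h\to0$ for $h\notin U$. If also $m\ge2$, then $G_h\to n\lambda_mg^h_U$ for $h\in U$.*

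*Proof.* Differentiation gives

$$\omega_\sigma=\mathbb E\big[\mathbb 1\{\sigma\in\mathcal C\}\,s_\sigma\,\zeta_\sigma\big],\qquad \zeta_\sigma=\mathbb E_\xi\big[|\phi'(z)|(z-\xi_\sigma)\big].$$

Regard these quantities as functions of the variables $e^{-D_{\sigma'}}\in[0,2]$. They are continuous, as is $\mathcal L$, because $z\ge s_{\mathrm{id}}\ge1/(2N)$. Also $s_\sigma\asymp e^{-D_\sigma}$. By compactness, the first claim follows from a positive lower bound on $\zeta_\sigma$ when all margins are nonnegative.

For DP, $\zeta_\sigma=\kappa s_{\mathrm{id}}\ge\kappa/N$.

For CE, $\zeta_\sigma=1-\mathbb E_\xi[\xi_\sigma/z]$. Let $(\xi'_\alpha)_{\alpha\in\mathcal C}$ be independent Bernoulli variables of mean $1/|\mathcal R|$, now including $\alpha=\mathrm{id}$. Set

$$Q_\alpha=\mathbb E\frac{\xi'_\alpha}{\sum_{\alpha'}s_{\alpha'}\xi'_{\alpha'}},\qquad\text{with }0/0=0.$$

Then $\sum_\alpha s_\alpha Q_\alpha=1-\kappa^N$. Since $s_\alpha\le s_{\mathrm{id}}$, we have $s_\alpha+x s_{\mathrm{id}}\le s_{\mathrm{id}}+xs_\alpha$ for $x\in\{0,1\}$. Exchanging $\xi'_\alpha$ and $\xi'_{\mathrm{id}}$ shows that $Q_\alpha\ge Q_{\mathrm{id}}$. Hence

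$$\mathbb E_\xi[1/z]/|\mathcal R|=Q_{\mathrm{id}}\le1-\kappa^N.$$

The function $1/z$ decreases in $\xi_\sigma$, so $\mathbb E_\xi[\xi_\sigma/z]\le\mathbb E_\xi[1/z]/|\mathcal R|$. This gives $\zeta_\sigma\ge\kappa^N$.

At the limit point, $\omega_\sigma$ vanishes outside $\mathfrak S_U$. By exchangeability, it is constant on $\mathfrak S_U\setminus\{\mathrm{id}\}$. Since $\sum_{\sigma\ne\mathrm{id}}s_\sigma(z-\xi_\sigma)=s_{\mathrm{id}}(1-z)$, this constant is $n\lambda_m/m!$. Finally, $\sum_{\sigma\in\mathfrak S_U}(e_h-e_{\sigma(h)})$ equals $m!\,g^h_U$ for $h\in U$, and zero otherwise. ∎

**Lemma C.2 (Activation of one head).** *Let $a=\operatorname{softmax}(w)$ and $0<r\le1$. On an interval starting at $t_0$, suppose that*

$$\dot w=\beta^2J(a)g+E,\qquad \dot\beta=2\beta\langle a,g\rangle,\qquad \int\|E\|_\infty\le r/4.$$

*Assume that $g(t)$ has zero sum, that $g_i\le0$ for $i\ne h$, and that $g_h\ge c_0e^{-\beta^2}$ for some $c_0>0$. At $t_0$, assume that*

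$$r\le\beta\le1,\qquad \|w\|_\infty\le1/2,\qquad w_h-\max_{i\ne h}w_i\ge r.$$

*Then the following hold on that interval, with constants depending only on $n$ and $c_0$.*

*(i) The entry $a_h$ remains strictly largest, $\beta$ increases, and $\beta^2(1-a_h)\lesssim1$.*

*(ii) There is $t_*\le t_0+C/r$ such that $\beta\lesssim1$ until $t_*$. After $t_*$, we have $\beta\ge1$, $\frac d{dt}\beta^2\asymp\beta^2g_h$ and $e^{\beta^2}\gtrsim t-t_*$.*

*(iii) The function $H=\beta^2(1-a_h)g_h$ satisfies $\|\dot w-E\|\lesssim H$ and $\int_{t_0}^tH\lesssim\log(2+\beta^2)$. In particular, $a_i\ge(2+\beta^2)^{-C}$ for all $i$.*

*Proof.* Let $\tilde w=w-\int_{t_0}^tE$ and $\alpha=\tilde w_h-\max_{i\ne h}\tilde w_i$. While $a_h$ is largest,

$$\langle a,g\rangle=\sum_{i\ne h}|g_i|(a_h-a_i)\in[0,a_hg_h].$$

It follows that $\dot\beta\ge0$, that $-2\beta^2a_ig_h\le\dot{\tilde w}_i\le0$ for $i\ne h$, and that $H/n\le\dot{\tilde w}_h\le2H$. Thus $\dot\alpha\ge H/n$ almost everywhere. The true logit gap is at least $\alpha-r/2\ge\alpha/2$, so $a_h$ remains largest.

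Let $Q=e^{\tilde w_h}/\sum_{i\ne h}e^{\tilde w_i}$, so that $Q\asymp1/(1-a_h)$. Then

$$\dot Q\ge QH/n\gtrsim\beta^2g_h\ge\tfrac14\tfrac d{dt}\beta^2.$$

Hence $\beta^2\le1+CQ$, which proves (i).

While $\alpha\le1$, we have $Q\le e$. Therefore $\beta\lesssim1$, $g_h\gtrsim1$ and $1-a_h\gtrsim1$. These bounds give $\dot\alpha\gtrsim\beta^2$ and $\dot\beta\gtrsim\alpha\beta$. The function $x=\min(\alpha,\beta)$ starts at or above $r$ and satisfies $\dot x\gtrsim x^2$ almost everywhere. So $\alpha$ reaches 1 within time $C/r$.

From then on, $a_h-a_i\gtrsim1$ for $i\ne h$, and hence $\frac d{dt}\beta^2\asymp\beta^2g_h$. If $\beta$ is still below 1, it reaches 1 within a further time $C\log(1/r)\le C/r$. Let $t_*$ be the first time at which $\alpha\ge1$ and $\beta\ge1$, or the end of the interval if that comes first. After $t_*$ we have $\frac d{dt}e^{\beta^2}\gtrsim1$. This proves (ii).

Before $\alpha$ reaches 1, $\int H\le n$. Afterwards,

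$$H\lesssim\min(\beta^2,1)\,g_h\lesssim\frac d{dt}\log(2+\beta^2).$$

Integrating gives the bound on $\int H$. It follows that $\|w\|\lesssim\log(2+\beta^2)$, which completes (iii). ∎
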